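# Learning the Bayesian Network Structure: How Much Data the Dirichlet Prior Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

The BDeu score assumes that the parameters of a Bayesian network are drawn from a Dirichlet prior with equivalent sample size (ESS) $\alpha$. We determine how much data is needed to recover the graph when this assumption is true. Consider binary variables with at most $d$ parents each, and let $q=2^d$. Our first contribution is that no method can recover all such graphs from fewer than $\exp(0.7\sqrt q/\alpha-2)$ data points. For every fixed ESS-value, this is *doubly* exponential in $d$. Our second contribution is a matching upper bound, attained by the BDeu score on every graph when an ordering of the variables is given. Up to factors polynomial in the number of variables, there is a threshold at $\alpha=\sqrt q$. Below it, the logarithm of the required sample size is $\sqrt q/\alpha$. Above it, the sample size itself is $\alpha+q/\sqrt\alpha$, which is smallest at $\alpha=q^{2/3}$.

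## 1 INTRODUCTION

The BDeu score [Buntine, 1991, Heckerman *et al.*, 1995] has one free parameter, the *equivalent sample size* (ESS), and the maximum-a-posteriori (MAP) graph is very sensitive to it [Silander *et al.*, 2007]. Small ESS-values were analyzed in [Steck & Jaakkola, 2002]. Large values, and the value that is best for prediction, were studied in [Steck, 2008]. Later work examined the ratio of the ESS to the sample size [Ueno, 2010] and anomalies on sparse data [Suzuki, 2017, Scutari, 2018]. These papers explain which graph the score prefers. They leave open when the preferred graph is the *true* one.

The limit of infinite data hides this question. Parameters drawn from a Dirichlet prior are faithful almost surely [Meek, 1995], so the score is consistent for every ESS-value [Chickering, 2002]. Finite-sample guarantees either concern the distribution rather than the graph [Friedman & Yakhini, 1996], or depend on margins of positivity and dependence [Zuk *et al.*, 2006, Gao & Aragam, 2021]. Such margins can be restrictive [Uhler *et al.*, 2013]. They are especially so under the BDeu prior, where the table of a variable with $d$ parents is almost deterministic once $2^d\gg\alpha$.

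We assume only that the parameters come from the prior of the score itself. Let $N^*$ be the sample size needed to recover every graph with at most $d$ parents per node, given an ordering of the $n$ binary variables. Write $q=2^d$ and $\alpha=q^\beta$. Our main result (Corollary 1) implies that, as $d\to\infty$ with $\log n=o(d)$,

$$N^*=\begin{cases}\exp\big(q^{1/2-\beta+o(1)}\big) & 0\le\beta<1/2,\\ q^{1-\beta/2+o(1)} & 1/2<\beta\le 2/3,\\ q^{\beta+o(1)} & \beta\ge 2/3.\end{cases}$$

This includes learning without any bound on the number of parents, $d=n-1$.

Our first contribution consists of the lower bounds (Section 3). They hold for every method, with or without an ordering. Our second contribution shows that no graph is substantially harder than these examples, and that the BDeu score attains the bounds (Section 5). It rests on two properties of the prior that hold on *arbitrary* graphs (Section 4): a moment inequality with no loss in the size or depth of the graph, and the fact that above the threshold no variable is determined by $d$ others.

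## 2 BRIEF REVIEW OF THE BDEU PRIOR

The variables $X_1,\dots,X_n$ take values $\pm1$. As in [Buntine, 1991, Cooper & Herskovits, 1992], they are ordered. Let $\mathcal G$ be the set of graphs in which the parent set $\Pi_i$ of $X_i$ consists of at most $d$ earlier variables. Throughout, $1\le d<n$, $q=2^d$ and $\alpha\ge1$. For a set $S$ of variables, $|S|$ is the number of its *variables*, $s$ denotes one of its joint states, and

$$\alpha_S=\alpha\,2^{-|S|}.$$

A *row* is a pair $(i,\pi)$, where $\pi$ is a state of $\Pi_i$. Its parameter is the conditional mean $\xi$ of $X_i$ given $\pi$, so that $\theta_{x_i|\pi}=(1+x_i\xi)/2$. Under the BDeu prior the rows are independent, and $\xi$ has a density $f$ proportional to $(1-\xi^2)^{a/2-1}$, where $a=\alpha_{\Pi_i}$. We write $p$ for the resulting random distribution of $X$.

The moments $E\xi^{2j}=\prod_{l=1}^j(2l-1)/(a+2l-1)$ and the inequality $\Gamma(z+\frac12)\le\sqrt z\,\Gamma(z)$ give

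$$E\xi^2=\frac1{1+a},\qquad Ee^{\lambda\xi}\le e^{\lambda^2/(2a)},\qquad f(\xi)\le\sqrt a\,(1-\xi^2)^{a/2-1}.\tag{1}$$

The data are $N$ independent draws from $p$, with empirical distribution $\hat p$. The $N$ values of one variable form its *column*. Given the earlier columns, let $Q_S$ be the distribution of the column of $X_i$ when its parent set is $S$, with the parameters integrated out.

Under $Q_S$ the values can be generated one at a time. If $j$ previous points have the same state of $S$ as the current point, and their values of $X_i$ sum to $\sigma$, then the current value has the *predictive mean*

$$\frac{\sigma}{j+\alpha_S}.\tag{2}$$

The BDeu score of a graph is the product over $i$ of the probabilities that $Q_{\Pi_i}$ assigns to the observed columns. We use the uniform prior on $\mathcal G$.

**Definition:** *The required sample size $N^*$ is the least $N$ for which some estimator returns the true graph with probability at least $0.9$, for every graph in $\mathcal G$. The probability is over the parameters and the data. The estimator may know $\alpha$.*

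## 3 WHEN THE DATA CANNOT DECIDE AN EDGE

### 3.1 LOWER BOUNDS

**Proposition 1:** *The required sample size satisfies*

$$N^*\ge\max\Big\{\exp\Big(\frac{0.7\sqrt q}{\alpha}-2\Big),\quad 0.7\,e^{-d/(2\alpha)}\frac{q}{\sqrt\alpha},\quad\frac\alpha7\Big\}.$$

Each bound comes from two graphs $G^+$ and $G^-$ that differ in one edge. The bounds therefore also apply to recovering the skeleton or the equivalence class without an ordering.

**Proof:** Let $B$ have parents $\Pi$. Let $A$ have parents $\Pi$ in $G^-$ and $\Pi\cup\{B\}$ in $G^+$. Variables outside $\Pi\cup\{A,B\}$ are isolated. If an estimator succeeds on both graphs, the total variation distance TV between the two distributions of the data is at least $0.8$.

First take $|\Pi|=d-1$ and put $u=\alpha/q$. We couple the two data sets. They share the columns of $\Pi$ and $B$. For one point after another, we draw $B$ and then couple the two values of $A$ optimally. We stop if these values differ, or if some state $\pi$ has been seen with both values of $B$.

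Suppose we have not stopped, and the current state $\pi$ has occurred $j$ times before. If $j=0$, we cannot stop at this point. If $j\ge1$, then $B$ takes its unseen value with probability $u/(j+2u)\le u/j$. Otherwise the two predictive means of $A$ are $\sigma/(j+u)$ and $\sigma/(j+2u)$, with $|\sigma|\le j$. The values of $A$ then differ with probability at most $u/(2j)$. With $N_\pi$ denoting the cell counts, we obtain

$$\mathrm{TV}\le\frac{3\alpha}{2q}\;E\sum_\pi\sum_{j=1}^{N_\pi-1}\frac1j.\tag{3}$$

Now let the graph on $\Pi$ be complete. The joint distribution of $\Pi$ is then Dirichlet with total weight $\alpha$. Point $m+1$ has a new state with probability at most $\alpha/(\alpha+m)$, so the expected number of observed states is at most $\alpha(2+\log N)$. Eq. 3 gives

$$\mathrm{TV}\le\frac{3\alpha^2(2+\log N)^2}{2q},$$

which proves the first bound.

Next let the graph on $\Pi$ be empty. The double sum in Eq. 3 is at most the number of pairs of points that agree on $\Pi$. By Eq. 1, a given pair agrees with probability $2^{1-d}(1+\frac1{1+\alpha})^{d-1}\le2e^{d/\alpha}/q$. Hence $\mathrm{TV}\le3\alpha N^2e^{d/\alpha}/(2q^2)$, which proves the second bound.

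Finally take $\Pi=\emptyset$. Under either graph, each predictive mean of $A$ has second moment at most $E\xi^2\le2/\alpha$. By the chain rule, the Kullback-Leibler divergence of the column of $A$ from fair coin flips, given the column of $B$, is at most $2N/\alpha$. Pinsker's inequality gives $\mathrm{TV}\le2\sqrt{N/\alpha}$, which proves the third bound. □

### 3.2 ILLUSTRATION

For the common choice $\alpha=1$, Proposition 1 requires more than $7\cdot10^8$ data points on 11 binary variables with $d=10$. On 15 variables with $d=14$, it requires more than $10^{38}$. Learning the ESS from the data cannot help, since the estimator already knows it.

Model averaging cannot decide the edge either. Under $G^-$, the expected distance of the Bayes factor from 1 equals $2\,\mathrm{TV}$. In the first example, the posterior probability of the edge thus stays near its prior probability as long as $\alpha(2+\log N)\ll\sqrt q$.

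Prediction is much easier. The cell counts are sufficient statistics and take at most $(N+1)^{2nq}$ values, which bounds the mutual information between parameters and data. The expected cumulative excess log loss of model averaging is therefore at most $2nq\log(N+1)+\log|\mathcal G|$, for every ESS-value.

## 4 THE PRIOR ON AN ARBITRARY GRAPH

On a complete graph, $p$ has a Dirichlet distribution. On other graphs it does not, and its marginals involve long compositions of nearly deterministic tables. This section controls these marginals on every graph. From now on $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. Smaller networks can be padded with isolated variables at the end of the ordering.

### 4.1 A MOMENT INEQUALITY

**Proposition 2:** *For every graph and every positive function $h$ on $\{\pm1\}^n$,*

$$E\Big[\Big(\sum_xh(x)p(x)\Big)^{-\alpha}\Big]\le\prod_xh(x)^{-\alpha2^{-n}}.\tag{4}$$

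*Consequently, if an event $C$ has probability $u$ under the uniform distribution, then*

$$\Pr\big(|\sqrt{p(C)}-\sqrt u|>\varepsilon\big)\le2e^{-\alpha\varepsilon^2}.\tag{5}$$

For the complete graph, Eq. 4 is a classical identity, cf. [Cifarelli & Regazzini, 1990]. The proposition says that no graph makes this moment larger.

**Proof:** For one row with $a=\alpha_{\Pi_i}$ and $\theta=(1+\xi)/2$, the substitution $\theta'=\theta h_+/(\theta h_++(1-\theta)h_-)$ in the Beta integral gives

$$E(\theta h_++(1-\theta)h_-)^{-a}=(h_+h_-)^{-a/2}.$$

We use induction on $n$. Write $x=(x',x_n)$ and $h'(x')=\sum_{x_n}\theta_{x_n|\pi(x')}h(x',x_n)$. Given the last table, the induction hypothesis bounds the expectation in Eq. 4 by $\prod_{x'}h'(x')^{-\alpha2^{1-n}}$.

Each row of the last table serves $r=2^{n-1-|\Pi_n|}$ values of $x'$, and $\alpha2^{1-n}=a/r$. For the product over these values, Hölder's inequality gives

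$$E\prod_{x'}h'(x')^{-a/r}\le\prod_{x'}\big(E\,h'(x')^{-a}\big)^{1/r}=\prod_{x'}\big(h(x',1)h(x',-1)\big)^{-\alpha2^{-n}}.$$

The rows are independent, so Eq. 4 follows.

For $u,v\in(0,1)$, take $h=u/v$ on $C$ and $h=(1-u)/(1-v)$ elsewhere. If $p(C)\ge v\ge u$ or $p(C)\le v\le u$, then $\sum_xh(x)p(x)\le1$. By Markov's inequality this has probability at most $e^{-\alpha\,\mathrm{KL}(u\|v)}$. Since $\mathrm{KL}(u\|v)\ge(\sqrt u-\sqrt v)^2$, Eq. 5 follows. □

Let $\chi_T$ be the product of the variables in a non-empty set $T$. We call $p$ *regular* if the deviation in Eq. 5 is at most $\sqrt{5n/\alpha}$ for all events $\{S=s\}$ and $\{\chi_T=1\}$. There are at most $2\cdot3^n$ such events, so $p$ is regular with probability at least $1-e^{-3n}$. A regular $p$ satisfies

$$p(s)\le\frac{2\alpha_S+10n}{\alpha},\qquad|E_p\chi_T|\le9\sqrt{n/\alpha}.\tag{6}$$

### 4.2 SPLIT-MEASURE

The obstacle in the first two bounds of Proposition 1 was that $B$ looked like a function of $\Pi$. The following quantity measures how far a variable is from being a function of others.

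**Definition:** *For a non-negative measure $\mu$ on $\{\pm1\}^n$, a set $S$ and a variable $A\notin S$, the split-measure is*

$$F_{S,A}(\mu)=\sum_s\frac{\mu(s,A=1)\,\mu(s,A=-1)}{\mu(s)+1/q}.$$

Its partial derivatives lie in $[0,1]$. Hence it is monotone, and removing mass $\varepsilon$ from $\mu$ reduces it by at most $\varepsilon$. Also $F_{S,A}(2\mu)\le4F_{S,A}(\mu)$.

**Proposition 3:** *Let $\alpha\ge n^{200}\sqrt q$. For every graph, with probability at least $1-e^{-n}$, the distribution $p$ is regular and*

$$F_{S,A}(p)\ge\gamma_S:=\min\{1,\alpha_S\}/n^2\qquad\text{for all }|S|\le d\text{ and }A\notin S.$$

The set $S$ may contain both ancestors and descendants of $A$. The threshold $\sqrt q$ enters through the inequality

$$\gamma_S\ge\min\{1,\alpha/q\}/n^2\ge n^{198}/\alpha.\tag{7}$$

Thus the split-measure far exceeds the mass that Eq. 6 allows for one state of a large set.

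**Proof:** We first bound the expectation and then prove concentration.

*Step 1: expectation.* We use two independent draws $x,x'$ from the same $p$, a device known as network doubling [Hooper *et al.*, 2009]. Give such a pair the weight

$$\frac{p(x)p(x')}{p(x_S)+1/q}$$

if $x_S=x'_S$, and weight zero otherwise. Let $W(S)$ be the expected total weight. For $|S|\le d$, the Cauchy-Schwarz inequality gives

$$W(S)=E\sum_s\frac{p(s)^2}{p(s)+1/q}\ge\frac1{1+2^{|S|}/q}\ge\frac12.$$

For $V$ disjoint from $S$, let $\Delta(V|S)$ be the expected weight of the pairs with $x_V\ne x'_V$. We claim that

$$\Delta(V|S)\ge g_S\,(1-2^{-|V|}),\qquad g_S=\frac1{16}\min\Big\{1,\frac{\alpha_S}{400n}\Big\}.\tag{8}$$

This is trivial for $V=\emptyset$. Suppose next that $\alpha_S\ge200n$, and pick $A\in V$. If $p$ is regular, each state of $S\cup\{A\}$ has probability at least $0.6\cdot2^{-|S|-1}$. Then $2F_{S,A}(p)\ge0.1$. Hence $\Delta(V|S)\ge2EF_{S,A}(p)\ge1/16$.

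For $\alpha_S<200n$ we use induction on the index of the last variable $X_i$ of $S\cup V$. Put $\rho=1/(1+\alpha_{\Pi_i})$. Averaged over the table of $X_i$, the two draws agree at $X_i$ with probability $(1+\rho)/2$ if they agree on $\Pi_i$, and with probability $1/2$ otherwise.

- Suppose $X_i\in S$, and let $S^-=S\setminus\{X_i\}$. Replacing $p(x_S)$ by $p(x_{S^-})$ only lowers the weights, and makes the denominator independent of the table of $X_i$. Therefore $\Delta(V|S)\ge\Delta(V|S^-)/2$. Since $g_{S^-}=2g_S$ in this range, Eq. 8 follows.

- Suppose $X_i\in V$. Let $V'=V\setminus\{X_i\}$ and $V''=(V'\cup\Pi_i)\setminus S$. Then
$$\Delta(V|S)=\tfrac12\Delta(V'|S)+\tfrac12\big[(1-\rho)W(S)+\rho\,\Delta(V''|S)\big].$$
Since $|V''|\ge|\Pi_i|-|S|$, we have $\rho\,2^{-|V''|}\le(1-\rho)/\alpha_S$. By induction, the bracket is at least
$$\rho g_S+(1-\rho)\big(\tfrac12-g_S/\alpha_S\big)\ge g_S.$$
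Applying the induction hypothesis to $V'$ now gives Eq. 8.

Taking $V=\{A\}$ yields $EF_{S,A}(p)\ge g_S/4\ge40\gamma_S$.

*Step 2: concentration.* Fix $S$ and $A$, and write $F=F_{S,A}$. Call a row of $X_i$ *weak* if $\alpha_{\Pi_i}\ge n^4$, and *strong* otherwise. Let $p^0$ be the distribution obtained by setting $\xi=0$ in all weak rows.

There are fewer than $2^n$ rows. By Eq. 1, outside an event of probability $2e^{-3n}$, the distribution $p$ is regular and all weak rows have $|\xi|\le1/(2n)$. Call this the good event. On it, $p/2\le p^0\le2p$. Moreover, Eq. 6 gives $p^0(\pi)\le\kappa:=n^5/\alpha$ for every strong row $(i,\pi)$.

Define

$$\Phi=\max\{F(\mu):\ 0\le\mu\le p^0,\ \ \mu(\pi)\le\kappa\text{ for every strong row }(i,\pi)\}.$$

This is a function of the independent strong rows. On the good event, $\Phi=F(p^0)$, which lies between $F(p)/4$ and $4F(p)$. Since $F(p)\le1$, we get $E\Phi\ge(40\gamma_S-2e^{-3n})/4\ge8\gamma_S$.

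We now argue as for maxima of additive functions, cf. [Vondrák, 2010]. For a strong row, let $\Phi_{i,\pi}$ be the maximum under the additional constraint $\mu(\pi)=0$. It does not depend on the parameter of this row. Deleting the event $\{\Pi_i=\pi\}$ from an optimal $\mu$ shows that

$$0\le\Phi-\Phi_{i,\pi}\le\kappa.$$

If this deletion removes the fractions $f_+$ and $f_-$ of the masses $\mu(s,A=\pm1)$, the term of $F$ belonging to $s$ loses at most the fraction $f_++f_-$. For fixed $i$ and each non-zero term, each of these fractions sums to 1 over $\pi$. Hence

$$\sum_{i,\pi}(\Phi-\Phi_{i,\pi})\le2n\Phi.$$

We use the following inequality [McDiarmid & Reed, 2006]; see also [Boucheron *et al.*, 2009]. Let $Z\ge0$ be a function of independent variables. Suppose that $Z_j$ does not depend on the $j$-th variable, that $0\le Z-Z_j\le1$, and that $\sum_j(Z-Z_j)\le bZ$. Then

$$\Pr(Z\le EZ-t)\le\exp\Big(-\frac{t^2}{2b\,EZ+2t/3}\Big).$$

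With $Z=\Phi/\kappa$, $b=2n$ and Eq. 7, this gives

$$\Pr(\Phi\le E\Phi/2)\le\exp\big(-E\Phi/(20n\kappa)\big)\le e^{-3n}.$$

So $p$ is regular and $F(p)\ge\Phi/4\ge\gamma_S$, except with probability $3e^{-3n}$. A union bound over the at most $n2^n$ pairs $(S,A)$ completes the proof. □

## 5 THE REQUIRED SAMPLE SIZE AND THE OPTIMAL ESS-VALUE

### 5.1 MAIN RESULT

**Proposition 4:** *Let $n\ge n_0$, and suppose that either*

- *(a) $\alpha\ge n^{200}\sqrt q$ and $N\ge n^{200}(\alpha+q/\sqrt\alpha)$, or*
- *(b) $\alpha\le n^{200}\sqrt q$ and $\log N\ge n^{209}\sqrt q/\alpha$.*

*Then, for every true graph in $\mathcal G$, this graph is the unique maximizer of the BDeu score in $\mathcal G$ with probability at least $1-4/n$. Its expected posterior probability is also at least $1-4/n$.*

Together with Proposition 1, this gives:

**Corollary 1:** *For $n\ge n_0$, and up to rounding the upper bounds on $N^*$ to integers,*

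$$\frac1{10}\Big(\alpha+\frac q{\sqrt\alpha}\Big)\le N^*\le n^{200}\Big(\alpha+\frac q{\sqrt\alpha}\Big)\qquad\text{if }\alpha\ge n^{200}\sqrt q,$$

$$\frac{0.7\sqrt q}\alpha-2\le\log N^*\le\frac{n^{209}\sqrt q}\alpha\qquad\text{if }\alpha\le n^{200}\sqrt q.$$

**Interpretation of Corollary 1:** Apart from powers of $n$, which we have not optimized, there are three regimes.

- *Determinism* ($\alpha\ll\sqrt q$): the data may show only about $\alpha\log N$ states of a parent set. Until this number reaches $\sqrt q$, no two observed states differ in exactly one given parent.
- *Rare exceptions* ($\sqrt q\ll\alpha\ll q^{2/3}$): only about $\alpha$ of the $q$ rows of a large table are noticeably random. The difficulty is to visit such a row twice. Just above the threshold, this takes about $q^{3/4}$ points.
- *Weak edges* ($\alpha\gg q^{2/3}$): the small tables are now the hard ones. Their entries differ from $1/2$ by about $\alpha^{-1/2}$, so the data must outweigh the ESS.

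The ESS that makes the graph easiest to recover is thus $q^{2/3}$. At this value, $q^{2/3}$ points suffice, although most rows of a large table are never observed. Here the ESS describes the distribution of the true parameters as well as the score, so this is not a rule for tuning the score on a fixed data set.

### 5.2 COMPARING TWO PARENT SETS

Fix $X_i$ and condition on the earlier columns. For two candidate parent sets, define the overlap

$$\omega(S,S')=\sum_y\min\{Q_S(y),Q_{S'}(y)\},$$

where $y$ ranges over the possible columns of $X_i$. If one of the two sets is true, $\omega$ bounds the probability that the other scores at least as high. It also bounds the expected posterior probability of the other set.

For each $i$ we will give conditions on the earlier columns. They hold for all $i$ together with probability at least $1-2e^{-n}$, and they imply

$$\omega(S,S')\le n^{-3|S|}+e^{-n^2/3}\qquad\text{whenever }S\ne S'\text{ and }|S|\ge|S'|.\tag{9}$$

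This proves Proposition 4. Indeed, the sum of Eq. 9 over the wrong parent sets of one variable is at most $3n^{-2}+2^ne^{-n^2/3}$, and there are $n$ variables.

When proving Eq. 9, we fix a variable $A\in S\setminus S'$. We use two bounds on the overlap. First, it is at most the sum of the two error probabilities of any test.

Second, select a sequence of data points using only the earlier columns, and discard the rest. This can only increase the overlap. Suppose that at $J$ fixed positions of the sequence, the two predictive means in Eq. 2 always differ by at least $\delta$. At each such position, the two predictive distributions have Hellinger affinity at most $\sqrt{1-\delta^2/4}$. Summing out the selected values in reverse order gives

$$\omega\le e^{-J\delta^2/8}.\tag{10}$$

### 5.3 ABOVE THE THRESHOLD

**Proof of Proposition 4(a):** Put $J=n^{131}$. Suppose that $p$ satisfies Proposition 3. We claim that, with probability at least $1-e^{-n}$, the data have the following properties for all sets $S,S'$ of at most $d$ variables.

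- **(D1)** We have $|E_{\hat p}\chi_T|\le10\sqrt{n/\alpha}$ for all $T\ne\emptyset$. If $\alpha_S\ge n^{20}$, then $1/2\le2^{|S|}\hat p(s)\le2$ for all $s$.
- **(D2)** If $\alpha_S,\alpha_{S'}<n^{64}$ and $A\notin S'$, there are $J$ pairs of data points such that the two points of a pair agree on $S'$ and differ at $A$, while points from different pairs differ both on $S$ and on $S'$.
- **(D3)** If $\alpha_S<n^{64}$, at least $J$ states of $S$ occur at least twice.

Property (D1) follows from regularity, the Hoeffding and Chernoff bounds, and a union bound. Property (D3) follows from (D2) with $S'=S$.

For (D2), read an infinite sequence of draws from $p$ in $10J$ batches. Their sizes are independent Poisson variables with mean $M=2n(\alpha+q/\sqrt\alpha)$. Except with probability $e^{-J}$, all batches lie within the first $N$ draws.

We try to take one pair from each batch. Suppose fewer than $J$ pairs have been taken. Let $\mu$ be $p$ with the states of $S$ and of $S'$ used by these pairs removed. By Eq. 6, the removed mass is at most $9Jn^{64}/\alpha$. By Eq. 7, $F_{S',A}(\mu)\ge\gamma_{S'}/2$. The choice of $M$ then ensures

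$$\min\{M,M^2/q\}\,F_{S',A}(\mu)\ge1.$$

For a state $s'$, put $\mu_\pm=\mu(s',A=\pm1)$ and $r(s')=\min\{1,M\mu_+\}\min\{1,M\mu_-\}$. The next batch supplies a suitable pair at $s'$ with probability

$$(1-e^{-M\mu_+})(1-e^{-M\mu_-})\ge r(s')/4,$$

independently for different $s'$. Unless $r(s')=1$, it is at least $\min\{M,M^2/q\}$ times the term of $F_{S',A}(\mu)$ belonging to $s'$. Hence $\sum_{s'}r(s')\ge1$, and the batch succeeds with probability at least $1-e^{-1/4}>1/5$.

We therefore obtain $J$ pairs except with probability $e^{-J/4}$. A union bound over at most $n4^n$ triples $(S,S',A)$ proves (D2).

Restricted to the variables before $X_i$, each of the three properties depends only on the earlier columns. We derive Eq. 9 from them in three cases. Recall that $\alpha_S\le\alpha_{S'}$ and $A\in S\setminus S'$.

*Case 1: $\alpha_{S'}<n^{64}$.* Keep only the pairs from (D2), listed pair by pair. At the second point of each pair, the state of $S$ is new, so the predictive mean under $Q_S$ is zero. Under $Q_{S'}$ it is $\pm1/(1+\alpha_{S'})$. Eq. 10 with $\delta=n^{-64}/2$ gives $\omega\le e^{-n^3/32}$.

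*Case 2: $\alpha_{S'}\ge n^{64}$ and $\alpha_S<n^{20}$.* By (D3), we can keep two points from each of $n^{43}$ states of $S$. At each second point, the predictive mean under $Q_S$ has absolute value at least $n^{-20}/2$. Under $Q_{S'}$ its absolute value is at most $2n^{43}/n^{64}$. Eq. 10 with $\delta=n^{-20}/4$ gives $\omega\le e^{-n^3/128}$.

*Case 3: $\alpha_S\ge n^{20}$.* Let $k=|S|$. For each state $z$ of $S\setminus\{A\}$, let $Y_z$ be $2^k/N$ times the sum of $AX_i$ over the data points with this state. Put

$$e(z,s')=\hat p(z,s',A=1)-\hat p(z,s',A=-1).$$

By Parseval's identity, $\sum_{z,s'}e(z,s')^2$ is the average of $(E_{\hat p}\chi_T)^2$ over the sets with $A\in T\subseteq S\cup S'$. By (D1) it is at most $100n/\alpha$. Hence at least half of the $2^{k-1}$ states $z$ satisfy

$$\sum_{s'}e(z,s')^2\le400n\,2^{-k}/\alpha.$$

Call these states balanced. There are at least $k/2$ of them. Our test chooses $S'$ if $|Y_z|\le t:=n^{-8}/\sqrt{\alpha_S}$ for all balanced $z$.

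Under $Q_{S'}$, $Y_z$ equals $2^k\sum_{s'}\xi_{s'}e(z,s')$ plus sampling noise. By Eq. 1, Hoeffding's lemma and (D1), for balanced $z$ it is sub-Gaussian with variance parameter at most

$$\frac{400n}{\alpha_S\alpha_{S'}}+\frac{4\cdot2^k}N\le\frac{t^2}{n^2}.$$

The test thus errs with probability at most $2^ne^{-n^2/2}$.

Under $Q_S$, $Y_z$ equals $c_+\xi_{z,+}-c_-\xi_{z,-}$ plus sampling noise, where $c_\pm=2^k\hat p(z,A=\pm1)\ge1/2$. The noise is at most $t$ in absolute value for all $z$, except with probability $2^ne^{-n^2/2}$. An error then requires, for each balanced $z$, that $\xi_{z,+}$ lies in an interval of length at most $8t$ determined by $\xi_{z,-}$. By Eq. 1, each of these independent events has probability at most $8t\sqrt{\alpha_S}\le n^{-6}$. Together they have probability at most $n^{-3k}$. This proves Eq. 9. □

### 5.4 BELOW THE THRESHOLD

For small ESS-values, Proposition 3 no longer applies. However, lowering the ESS essentially raises all probabilities to a power. A sufficiently large sample therefore still contains the states that are typical at the threshold.

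**Proof of Proposition 4(b):** Put $\alpha'=n^{200}\sqrt q$ and $K=\alpha'/\alpha\ge1$, so that $\log N\ge n^9K$. We couple $p$ with a network $p'$ on the same graph with ESS $\alpha'$.

For a row with $b=\alpha_{\Pi_i}/2$, the variable $Z=1-\xi^2$ has the distribution $\mathrm{Beta}(b,\frac12)$. For $0\le w\le1$,

$$(w/4)^b\le\Pr(Z\le w)\le w^b.$$

The upper bound follows by rescaling the Beta integral. The lower bound follows from $b\,\mathrm B(b,\frac12)=4^b\,\Gamma(b+1)^2/\Gamma(2b+1)\le4^b$.

The corresponding variable $Z'$ has parameter $Kb$, so $\Pr(Z\le(w/4)^K)\le\Pr(Z'\le w)$. We can thus couple each row so that $Z\ge(Z'/4)^K$ and $\xi,\xi'$ have the same sign. The smaller entries of the two rows then satisfy $\theta\ge Z/4\ge(\theta'/2)^K/4$, while the larger entries are at least $1/2$. In both cases $\theta\ge(\theta'/8)^K$. Hence

$$p(x)\ge\big(8^{-n}p'(x)\big)^K.$$

Let $\Omega=\{x:p'(x)\ge8^{-n}\}$. Its complement has $p'$-mass at most $4^{-n}$, and every $x\in\Omega$ has $p(x)\ge64^{-nK}$. With probability at least $1-2e^{-n}$, the network $p'$ satisfies Proposition 3 and every $x\in\Omega$ occurs at least $R=\exp(n^9/2)$ times in the data. Assume both.

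Let $J=1$ if $2^{|S|}\le n^6$, and $J=n^2$ otherwise. We choose $J$ pairs in $\Omega$ that agree on $S'$ and differ at $A$, such that all $2J$ states of $S$ are distinct. They can be chosen greedily. Removing the complement of $\Omega$ costs mass at most $4^{-n}$. If $J=n^2$, removing the used states of $S$ costs at most a further

$$4n^22^{-|S|}+20n^3/\alpha'$$

by Eq. 6. In either case the total is less than $\min\{1,\alpha'2^{-|S|}\}/n^2\le F_{S',A}(p')$. The remaining split-measure is thus positive, so another pair exists.

Our condition on the earlier columns is the existence of such pairs of states of $S\cup S'$, each state occurring at least $R$ times. For each of these states, compute the average of $X_i$ over its occurrences. By Hoeffding's inequality, under either parent set, all averages are within $t=R^{-1/4}$ of their row parameters, except with probability $e^{-n^2}$.

The test chooses $S'$ if the two averages differ by at most $2t$ in every pair. Under $Q_{S'}$, the two states of a pair use the same row, so the test errs with probability at most $e^{-n^2}$. Under $Q_S$, the $2J$ rows are independent. If the averages are accurate, an error requires the two parameters in every pair to be within $4t$ of each other.

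- If $2^{|S|}\le n^6$, then $n^{-6}\le\alpha_S\le e^n$. By Eq. 1, an interval of length $8t$ has prior probability at most $8t\sqrt{\alpha_S}$ when $\alpha_S\ge2$, and at most $4\alpha_S^{-1/2}(8t)^{\alpha_S/2}$ when $\alpha_S<2$. Since $t=\exp(-n^9/8)$, both bounds are below $e^{-n^2}$.
- Otherwise $J=n^2$. The two parameters of a pair have opposite signs with probability $1/2$. They are therefore within $4t$ with probability at most $\frac12+\Pr(|\xi|\le4t)\le\frac23$. This happens for all pairs with probability at most $(2/3)^{n^2}$.

In both cases Eq. 9 follows. □

## 6 CONCLUSIONS

We have determined, up to powers of $n$, how the ESS governs the amount of data needed to recover a Bayesian network drawn from the BDeu prior. Below $\sqrt q$, no method avoids a sample size exponential in $\sqrt q/\alpha$. In particular, for the small fixed ESS-values used in practice, consistency can take doubly exponentially many data points to set in, even though the prior is correct. Above $\sqrt q$, the BDeu score recovers every graph at the optimal rate $\alpha+q/\sqrt\alpha$.

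The lower bounds are explicit and apply to small networks, with or without an ordering. The upper bounds have two limitations. Their powers of $n$ are large, so they identify the exponents only when $d$ grows faster than $\log n$. They also use the ordering of the variables. Propositions 2 and 3 hold for every graph, but we have not proved that the same rates suffice for recovering the equivalence class when the ordering is unknown.

## References

- Boucheron, S., Lugosi, G., & Massart, P. (2009). On concentration of self-bounding functions. *Electronic Journal of Probability*, 14.
- Buntine, W. (1991). Theory refinement on Bayesian networks. *UAI*.
- Chickering, D. M. (2002). Optimal structure identification with greedy search. *JMLR*, 3.
- Cifarelli, D. M., & Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Annals of Statistics*, 18.
- Cooper, G., & Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9.
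- Friedman, N., & Yakhini, Z. (1996). On the sample complexity of learning Bayesian networks. *UAI*.
- Gao, M., & Aragam, B. (2021). Efficient Bayesian network structure learning via local Markov boundary search. *NeurIPS*.
- Heckerman, D., Geiger, D., & Chickering, D. M. (1995). Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20.
- Hooper, P., Abbasi-Yadkori, Y., Greiner, R., & Hoehn, B. (2009). Improved mean and variance approximations for belief net responses via network doubling. *UAI*.
- McDiarmid, C., & Reed, B. (2006). Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures & Algorithms*, 29.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Scutari, M. (2018). Dirichlet Bayesian network scores and the maximum relative entropy principle. *Behaviormetrika*, 45.
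- Silander, T., Kontkanen, P., & Myllymäki, P. (2007). On sensitivity of the MAP Bayesian network structure to the equivalent sample size parameter. *UAI*.
- Steck, H. (2008). Learning the Bayesian network structure: Dirichlet prior versus data. *UAI*.
- Steck, H., & Jaakkola, T. (2002). On the Dirichlet prior and Bayesian regularization. *NIPS*.
- Suzuki, J. (2017). A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika*, 44.
- Ueno, M. (2010). Learning networks determined by the ratio of prior and data. *UAI*.
- Uhler, C., Raskutti, G., Bühlmann, P., & Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41.
- Vondrák, J. (2010). A note on concentration of submodular functions. arXiv:1005.2791.
- Zuk, O., Margel, S., & Domany, E. (2006). On the number of samples needed to learn the correct structure of a Bayesian network. *UAI*.
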